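\documentclass[12pt]{amsart}
\usepackage{fullpage,amssymb}
\newtheorem*{theorem-nonumber}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Ad}{\operatorname{Adapt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\ee}{\boldsymbol{e}}

\title{Finite adaptability in two-stage robust optimization: from a skeleton to the whole uncertainty set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In finite adaptability, one prepares $k$ recourse plans so that each scenario of an uncertainty polytope is served by one of them. A lemma of Kedad-Sidhoum, Medvedev, and Meunier shows that it is enough to serve the faces of dimension at most $k-1$. We ask how many plans are needed for the whole polytope when $k$ plans only serve the faces of dimension at most $j$, with $1\leq j<k$. For fixed and continuous recourse, we prove that the worst case is $(j+1)\exp(\Theta(k/j))$ up to a constant factor, with no loss in cost and no dependence on any dimension. For the edges, the averages of $k-1$ of the given plans suffice, and the number $k-1$ is optimal. The geometric statement behind this is a dimension-free counterpart of a theorem of Dobbins: if $k\geq2$ closed convex sets cover the edges of a polytope, then every point of the polytope is the barycenter of $k-1$ points of their union. The proofs combine modulo orientations of graphs with equivariant topology.
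\end{abstract}

\maketitle

\section{Introduction}

The method of \emph{finite adaptability}, due to Bertsimas and Caramanis~\cite{BC}, approximates a two-stage robust program by preparing $k$ recourse decisions in advance. For a subset $S$ of the uncertainty set $\Omega$, it leads to the problem
\begin{equation}\tag{$\Ad_k(S)$}
\begin{array}{rll}
\displaystyle\min_{\substack{S_1,\dots,S_k\\ \x,\y_1,\dots,\y_k}} & \boldsymbol c^\top\x+\displaystyle\max_{i\in[k]}\boldsymbol d^\top\y_i\\[3ex]
\text{s.t.} & A(\omega)\x+B\y_i\leq\bb(\omega) & \forall i\in[k]\;\;\forall\omega\in S_i\,,
\end{array}
\end{equation}
where the $S_i$ must cover $S$. In this paper, $\Omega$ is a polytope of $\R^D$, the maps $A(\cdot)$ and $\bb(\cdot)$ are affine, the matrix $B$ is deterministic, and the $\y_i$ are continuous variables. The variable $\x$ may be subject to integrality constraints. We call the $\y_i$ \emph{plans}. Given $\x$, a plan \emph{serves} the scenarios $\omega$ for which it satisfies the constraint, and a family of plans serves $S$ if each scenario of $S$ is served by one of its members. The \emph{$j$-skeleton} $\Omega^{(j)}$ is the union of the faces of dimension at most $j$.

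Kedad-Sidhoum, Medvedev, and Meunier~\cite{KMM} obtained algorithms for $k=2$ and $k=3$ by showing that feasibility is decided on a skeleton. Their Lemma~3.2, applied face by face, implies that $k$ plans serving $\Omega^{(k-1)}$ serve $\Omega$. Thus two plans need only be checked on the edges. Three plans serving the edges may leave holes, and much of their geometric work goes into ruling these holes out.

We ask instead how many plans it takes to fill the holes. When $\Omega$ is a box, the question reads: if $k$ plans handle the scenarios in which at most $j$ parameters are away from their bounds, how many plans handle all scenarios? Formally, let $N(k,j)$ be the smallest $N$ such that every instance satisfies
\[
\val(\Ad_N(\Omega))\leq\val(\Ad_k(\Omega^{(j)}))\,,
\]
where $\val$ is the optimal value ($+\infty$ for an infeasible problem). Since no dimension is bounded, it is not clear that even $N(3,1)$ is finite.

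We have not seen this question in the literature. Hanasusanto, Kuhn, and Wiesemann~\cite{HKW} and Kurtz~\cite{Kurtz} bound a different quantity, the number of plans that match complete adaptability, in terms of the dimensions and other data of the instance. Apart from~\cite{KMM}, the closest result is a theorem of Dobbins~\cite{Dobbins}: if $nj\geq\dim\Omega$, then every point of $\Omega$ is the barycenter of $n$ points of $\Omega^{(j)}$; see also~\cite{BFZ,DF}. Call \emph{$n$-mixture} the average of $n$ of the given plans, repetitions being allowed. By Dobbins' theorem, if some plans serve $\Omega^{(j)}$, then their $\lceil\dim\Omega/j\rceil$-mixtures serve $\Omega$. The number of these mixtures grows with $\dim\Omega$, so this gives no bound on $N(k,j)$.

Our first theorem determines the growth of $N(k,j)$ in the whole range.

\begin{theorem}\label{thm:main}
For all integers $1\leq j<k$, we have
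\[
(j+1)\exp\Bigl(\frac{k}{j+1}-1\Bigr)\leq N(k,j)\leq(j+1)\exp\Bigl(\frac{24k}{j+1}\Bigr)\,.
\]
\end{theorem}

For $j=k-1$, the lower bound equals $k$ and meets the lemma of~\cite{KMM}. The theorem shows that $O(k)$ plans suffice precisely when $k/j=O(1)$, and polynomially many precisely when $k/j=O(\log k)$. We have not tried to optimize the constant $24$.

The new plans are mixtures whose coefficients do not depend on the instance, so no further optimization is needed to find them. For the edges, we identify the best denominator.

\begin{theorem}\label{thm:edges}
Suppose that $k\geq2$ plans serve $\Omega^{(1)}$. Then their $(k-1)$-mixtures serve $\Omega$, and $k-1$ cannot be replaced by a smaller integer. Moreover, $2^{k-1}\leq N(k,1)\leq\binom{2k-2}{k-1}$ and $N(3,1)=6$.
\end{theorem}

For higher skeleta, it is enough to mix within small groups, which can be chosen arbitrarily.

\begin{theorem}\label{thm:groups}
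Suppose that plans serving $\Omega^{(3g)}$ are partitioned into $g$ groups of size at most $s$, and let $n>2(s-1)$ be a prime. Then the $n$-mixtures of plans from a same group serve $\Omega$.
\end{theorem}

The upper bounds use orientations of graphs with prescribed out-degrees modulo an integer. Theorem~\ref{thm:main} only needs the theorem of Lov\'asz, Thomassen, Wu, and Zhang~\cite{LTWZ}. The constants in Theorems~\ref{thm:edges} and~\ref{thm:groups} use a recent preprint of Jafari~\cite{Jafari}. With~\cite{LTWZ} alone, our proofs give $3(k-1)$-mixtures in the former and the condition $n>6(s-1)$ in the latter.

We have not determined the exact exponential growth rate of $N(k,1)$, which lies between $2$ and $4$. We conjecture that the $\lceil(k-1)/j\rceil$-mixtures of $k\geq2$ plans serving $\Omega^{(j)}$ always serve $\Omega$.

\section{Lower bounds}

We denote by $\ee_1,\dots,\ee_k$ the unit vectors of $\R^k$ and by $\Delta$ their convex hull. For a vector $\lambda$ and a set $H$ of indices, we write $\lambda(H)=\sum_{i\in H}\lambda_i$. All our lower bounds come from one family of instances.

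\begin{example}[The corners of a simplex]\label{ex:corner}
Let $1\leq j<k$ and $\Omega=(j+1)\Delta$. There is no variable $\x$, the objective is zero, and a plan $\y$ serves $\omega$ when $\y\in\Delta$ and $\y\leq\omega$. A point of $\Omega^{(j)}$ has at most $j+1$ nonzero coordinates, so one of them is at least $1$. Hence the plans $\ee_1,\dots,\ee_k$ serve $\Omega^{(j)}$.
\end{example}

\begin{proposition}\label{prop:lower}
Suppose that $N$ plans serve $\Omega$ in Example~\ref{ex:corner}.
\begin{enumerate}
\item We have $N\geq(j+1)\exp\bigl(\frac k{j+1}-1\bigr)$.
\item If $j=1$, then $N\geq2^{k-1}$. If moreover $k=3$, then $N\geq6$.
\item If $j=1$ and these plans are the $n$-mixtures of $\ee_1,\dots,\ee_k$, then $n\geq k-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that the plans $\y_1,\dots,\y_N$ lie in $\Delta$.

(1) Every $u\in\R_+^k$ with $u([k])\geq j+1$ dominates a point of $\Omega$, and hence a plan. For each $h\in[N]$, choose an index $i(h)$ with $y_{h,i(h)}>0$. Let $\tau>0$, and let $u$ have independent exponential coordinates of mean $1/\tau$. The event $u\geq\y_h$ has probability $e^{-\tau}$. Conditionally on it, $u_{i(h)}-y_{h,i(h)}$ has mean $1/\tau$.

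Let $u'_i$ be the minimum of $u_i$ and of the numbers $y_{h,i}$ such that $i(h)=i$ and $u\geq\y_h$. For $0<\delta<1$, the vector $(1-\delta)u'$ dominates no plan. Thus $u'([k])\leq j+1$. On the other hand,
\[
u'([k])\geq u([k])-\sum_{h\colon u\geq\y_h}\bigl(u_{i(h)}-y_{h,i(h)}\bigr)\,.
\]
Taking expectations gives $j+1\geq(k-Ne^{-\tau})/\tau$, that is, $N\geq(k-(j+1)\tau)e^\tau$. Let $\tau$ tend to $\frac k{j+1}-1$.

(2) A plan $\y$ serves the set $\y+\Delta$, which has a fraction $2^{1-k}$ of the volume of $2\Delta$. This gives the first bound. Let now $k=3$. The scenario $2\ee_i$ forces $\ee_i$ to be a plan. These three plans serve no point in the relative interior of the triangle with vertices $\ee_1+\ee_2$, $\ee_1+\ee_3$, $\ee_2+\ee_3$. By closedness, the other plans serve these three vertices. A plan serving two of them is one of the $\ee_i$, so there are at least three other plans.

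(3) Suppose $n\leq k-2$, and define $\omega\in2\Delta$ by $n\omega=(n-1)\ee_1+\frac{n+1}k(\ee_1+\dots+\ee_k)$. An integer vector $a\leq n\omega$ satisfies $a([k])\leq n-1$, so no $n$-mixture serves $\omega$.
\end{proof}

\begin{example}[The assumptions are needed]
In each of the following cases, no finite family of plans serves $\Omega$.
\begin{itemize}
\item \emph{Vertices only.} With $\Omega=[0,1]$ and the constraint $y=\omega$, two plans serve $\Omega^{(0)}$.
\item \emph{Integer recourse.} In Example~\ref{ex:corner} with $k=3$ and $j=1$, no integer plan serves $(\frac23,\frac23,\frac23)$.
\item \emph{Uncertain $B$.} With $k=3$, $\Omega=\Delta$, and the constraints $\y\in\Delta$ and $\omega^\top\y\leq0$, the plans $\ee_i$ serve the edges, and no plan serves a point of the relative interior.
\end{itemize}
\end{example}

\section{Upper bounds}

For convex sets $C_i$ and a nonnegative vector $\lambda$, we write $C(\lambda)$ for the Minkowski sum $\sum_i\lambda_iC_i$. Terms with a zero coefficient are omitted from all Minkowski sums, and the empty sum is $\{0\}$. If $C_i$ is the set served by the $i$th plan, our task is to cover $n\Omega$ with sets $C(a)$, where $a$ is an integer vector with sum $n$.

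The idea is that a point of $C_i\cap C_{i'}$ can be charged to $i$ and to $i'$ in any proportion. With enough such points, the coefficients can be rounded without moving the scenario. Section~\ref{sec:prelim} provides the tools, Section~\ref{sec:cover} finds these points, and Section~\ref{sec:back} derives the theorems.

\subsection{Combinatorial and topological preliminaries}\label{sec:prelim}

\subsubsection{Strong sets and rounding}

Let $G$ be a finite nonempty set, let $m\colon2^G\to\R$ satisfy $m(\varnothing)=0$, and let $\theta>0$. A nonempty set $H\subseteq G$ is \emph{$\theta$-strong} for $m$ if
\begin{equation}\label{eq:strong}
m(H)-\sum_{K\in\calP}m(K)\geq\theta(|\calP|-1)\qquad\text{for every partition $\calP$ of $H$.}
\end{equation}
The next lemma belongs to the theory of principal partitions~\cite{Narayanan}. We include its short proof.

\begin{lemma}\label{lem:partition}
If $m$ is supermodular, then the maximal $\theta$-strong sets form a partition $\pi_\theta$ of $G$, which gets finer as $\theta$ increases. Moreover, $\sum_{H\in\pi_\theta}m(H)\geq m(G)-\theta(|G|-1)$.
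\end{lemma}

\begin{proof}
Among the partitions $\pi$ of $G$ maximizing $\sum_{K\in\pi}(m(K)+\theta)$, take one with the fewest parts. Its parts are $\theta$-strong, since splitting a part cannot increase the sum. Comparing it with $\{G\}$ gives the stated inequality for $\pi$.

Let $H$ be $\theta$-strong, and let $K_1,\dots,K_q$ be the parts meeting $H$, with union $K$. Apply supermodularity to $H\cup K_1\cup\dots\cup K_{i-1}$ and $K_i$, and sum over $i$. This gives
\[
m(K)-\sum_im(K_i)\geq m(H)-\sum_im(H\cap K_i)\geq\theta(q-1)\,.
\]
Merging the $K_i$ therefore does not decrease the sum, and so $q=1$. Hence the parts of $\pi$ are the maximal $\theta$-strong sets. Finally, a $\theta'$-strong set is $\theta$-strong when $\theta'\geq\theta$.
\end{proof}

Given nonnegative weights $w_{ii'}$ on the unordered pairs of distinct indices, let $w[H]$ be the total weight of the pairs inside $H$. We say that $H$ is $\theta$-strong for $w$ if it is so for the function $w[\cdot]$. The left-hand side of~\eqref{eq:strong} is then the weight of the pairs joining distinct parts.

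\begin{theorem-nonumber}[Modulo orientations]
Let $q\geq3$ be odd. Consider a loopless multigraph, with integers $\beta_i$ on its vertices whose sum is congruent to the number of edges modulo $q$. It has an orientation in which each vertex $i$ has out-degree congruent to $\beta_i$ modulo $q$, provided that
\begin{enumerate}
\item[(a)] it is $(3q-3)$-edge-connected \textup{(Lov\'asz, Thomassen, Wu, and Zhang~\cite{LTWZ})}, or
\item[(b)] it has $q+1$ edge-disjoint spanning trees \textup{(Jafari~\cite{Jafari})}.
\end{enumerate}
\end{theorem-nonumber}

The first result of this kind is due to Thomassen~\cite{Thomassen}, and Hasanvand~\cite{Hasanvand} had proved (b) with $2q-2$ trees. From now on, $\kappa$ is either $1$ or $3$. We only use that $\kappa(q+1)$ edge-disjoint spanning trees suffice, which follows from (a) when $\kappa=3$ and from (b) when $\kappa=1$.

\begin{lemma}\label{lem:round}
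Let $(C_i)_{i\in H}$ be convex sets, and let $H$ be $\kappa$-strong for $w$. Let $\mu\in\R_+^H$ be such that $\nu=\mu(H)+w[H]$ is an integer. Then there is $a\in\Z_+^H$ with $a(H)=\nu$ and
\begin{equation}\label{eq:round}
C(\mu)+\sum_{\{i,i'\}\subseteq H}w_{ii'}(C_i\cap C_{i'})\subseteq C(a)\,.
\end{equation}
\end{lemma}

\begin{proof}
Every point $a$ of the zonotope $Z=\mu+\sum w_{ii'}[\ee_i,\ee_{i'}]$ is nonnegative, has sum $\nu$, and satisfies~\eqref{eq:round} by convexity. We show that $Z$ contains an integer point.

For odd $q\geq3$, consider the multigraph on $H$ with $\lceil(q+1)w_{ii'}\rceil$ edges between $i$ and $i'$. Every partition $\calP$ of $H$ is crossed by at least $\kappa(q+1)(|\calP|-1)$ edges. By the theorem of Tutte and Nash-Williams~\cite{Tutte,NW}, this means that there are $\kappa(q+1)$ edge-disjoint spanning trees.

The number of edges is $qw[H]+O(1)$ as $q\to\infty$. We can thus choose $\beta\in\Z^H$ with $\beta=-q\mu+O(1)$ such that the number of edges equals $\beta(H)+q\nu$. Take an orientation whose out-degree vector $\delta$ is congruent to $\beta$ modulo $q$. The vector $(\delta-\beta)/q$ is integral and lies at distance $O(1/q)$ from $Z$. The compact set $Z$ is therefore at distance zero from $\Z^H$, and so meets it.
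\end{proof}

\subsubsection{Sums of points in a skeleton}

This part is not needed for the case of the edges. Let $n$ be a prime. The group $\Z_n$ acts on $n$-tuples by cyclic shifts. Fix an integer $t\geq0$, and set
\[
V=(\R^D)^n,\qquad W=\{z\in\R^n\colon z_1+\dots+z_n=0\}^{t+1},\qquad M=\dim W=(t+1)(n-1)\,.
\]
Let $E$ be the join of $M+1$ copies of $\Z_n$. It is an $(M-1)$-connected simplicial complex on which $\Z_n$ acts freely. We use the following classical fact~\cite[Chapter II]{tomDieck}: \emph{if $\Z_n$ acts orthogonally on a sphere, then an equivariant self-map that is the identity on the fixed points has degree $1$ modulo $n$.}

\begin{lemma}\label{lem:zero}
If $R\colon E\times V\to V\oplus W$ is continuous, bounded, and equivariant, then $(z,0)+R(v,z)=0$ for some $(v,z)\in E\times V$.
\end{lemma}

\begin{proof}
The unit sphere of $W$ has dimension $M-1$ and the action on it is free. It therefore has an equivariant map $\zeta$ to $E$~\cite[Section 6.2]{Matousek}. As $E$ is $(M-1)$-connected, $\zeta$ extends continuously to the unit ball, though not equivariantly. Let $\rho>\sup\|R\|$, and let $\eta\colon[0,2\rho]\to[0,1]$ be continuous, equal to $1$ on $[0,\rho]$ and to $0$ at $2\rho$. On $Q=\{(z,z')\in V\oplus W\colon\|z\|\leq2\rho,\ \|z'\|\leq1\}$, define
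\[
\Theta(z,z')=(z,0)+\eta(\|z\|)\,R(\zeta(z'),z)\,.
\]
This map is equivariant on $\partial Q$. The fixed points of $\partial Q$ satisfy $z'=0$ and $\|z\|=2\rho$, so $\Theta$ is the identity on them. If $\Theta$ had no zero, radial projection would give a self-map of $\partial Q$ of degree $1$ modulo $n$ that extends to $Q$, which is impossible. At a zero of $\Theta$ we have $\|z\|<\rho$, and hence $\eta(\|z\|)=1$.
\end{proof}

The next lemma is a variant of Dobbins' theorem in which the multiplicity of a cover replaces the dimension of $\Omega$. The device of equalizing the distances to the skeleton is taken from Blagojevi\'c, Frick, and Ziegler~\cite{BFZ}.

\begin{lemma}\label{lem:top}
Let $\chi_1,\dots,\chi_t\colon\Omega^n\to\R^n$ be continuous and equivariant. Let $X$ be the set of $p\in(\Omega^{(j)})^n$ such that each $\chi_h(p)$ has all its coordinates equal. Suppose that $X$ is covered by finitely many invariant open subsets $O_\alpha$ of $\Omega^n$, that no point of $\Omega^n$ lies in more than $r$ of them, and that
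\[
r+t(n-1)\leq nj\,.
\]
Then each point of $n\Omega$ lies, for some $\alpha$, in the closed convex hull of $\{p_1+\dots+p_n\colon p\in O_\alpha\}$.
\end{lemma}

\begin{proof}
Translate $\Omega$ so that the given point is $0$, and suppose that the conclusion fails. For each $\alpha$, there is then $f_\alpha\in\R^D$ with $\langle f_\alpha,p_1+\dots+p_n\rangle>0$ on $O_\alpha$. Define $F\colon\Omega^n\to V$ by
\[
F(p)=\sum_\alpha\min\bigl(1,\dist(p,\Omega^n\setminus O_\alpha)\bigr)\,(f_\alpha,\dots,f_\alpha)\,,
\]
the distance to the empty set being $+\infty$. This map is continuous and equivariant, and $\langle F(p),p\rangle>0$ on $X$. Its values lie in finitely many linear subspaces $L$ of dimension at most $r$.

We perturb $F$. Given $\xi_0,\dots,\xi_M\in V$, let $\xi\colon E\to V$ send the element $\sigma$ of the $h$th copy of $\Z_n$ to $\sigma\xi_h$, and be affine on simplices. This map is equivariant. For a face $\Phi$ of $\Omega^n$, let $\Phi^\perp\subseteq V$ be the space of linear forms that are constant on $\Phi$. If $\dim\Phi>M+r$, then each $L+\Phi^\perp$ has codimension at least $M+1$. For generic $\xi_0,\dots,\xi_M$, the vectors $\sigma_0\xi_0,\dots,\sigma_M\xi_M$ are linearly independent modulo each of these finitely many subspaces, for all $\sigma_0,\dots,\sigma_M\in\Z_n$. Then $\xi(E)$ avoids these subspaces. After scaling $\xi$ down, which preserves this property, and since $X$ is compact, we have for all $v\in E$:
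\begin{enumerate}
\item[(i)] for $p\in\Omega^n$, the form $F(p)+\xi(v)$ is constant on no face of $\Omega^n$ of dimension larger than $M+r$;
\item[(ii)] for $p\in X$, we have $\langle F(p)+\xi(v),p\rangle>0$.
\end{enumerate}

Set $\chi_0(p)=(\dist(p_l,\Omega^{(j)}))_{l\in[n]}$, and let $\chi(p)$ be the orthogonal projection of $(\chi_0(p),\dots,\chi_t(p))$ on $W$. Let $\Pi\colon V\to\Omega^n$ be the nearest-point map. Apply Lemma~\ref{lem:zero} to
\[
R(v,z)=\bigl(F(\Pi z)+\xi(v)-\Pi z,\ \chi(\Pi z)\bigr)\,.
\]
We obtain $v$, $z$, and $p=\Pi z$ with $\chi(p)=0$ and $F(p)+\xi(v)=p-z$. Since $p$ is the point of $\Omega^n$ nearest to $z$, it minimizes the form $p-z$ over $\Omega^n$. As $0\in\Omega^n$, we get $\langle F(p)+\xi(v),p\rangle\leq0$.

By (i), the face of minimizers has dimension at most $M+r<n(j+1)$. It is a product of $n$ faces of $\Omega$, so some $p_l$ lies in $\Omega^{(j)}$. Since $\chi(p)=0$, all the $p_l$ do, and $p\in X$. This contradicts (ii).
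\end{proof}

\subsection{Covering skeleta with convex sets}\label{sec:cover}

In this section, $C_1,\dots,C_k$ are closed convex subsets of $\Omega$, possibly empty.

\subsubsection{When the edges are covered}

\begin{lemma}\label{lem:dichotomy}
Suppose that the $C_i$ cover $\Omega^{(1)}$. Then every $\omega\in\Omega$ lies in some $C_i$ or in the convex hull of $T=\bigcup_{i\neq i'}(C_i\cap C_{i'})$.
\end{lemma}

\begin{proof}
Suppose $\omega\notin\conv T$. There is an affine function $\ell$ with $\ell(\omega)=0$ and $\ell>0$ on $T$. Let $\Gamma=\Omega^{(1)}\cap\{\ell\leq0\}$. The vertices of the polytope $\Omega\cap\{\ell\leq0\}$ lie in $\Gamma$, so $\omega\in\conv\Gamma$.

The set $\Gamma$ is connected. Indeed, as in the simplex method, each of its points is joined to the face minimizing $\ell$ by a path in $\Omega^{(1)}$ along which $\ell$ does not increase, and the $1$-skeleton of that face is connected. The closed sets $C_i\cap\Gamma$ cover $\Gamma$ and are pairwise disjoint. Hence one $C_i$ contains $\Gamma$, and therefore $\omega$.
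\end{proof}

With $\kappa=1$, the following proposition is the geometric statement of the abstract.

\begin{proposition}\label{prop:edges}
Suppose that the $C_i$ cover $\Omega^{(1)}$, and let $n\geq\kappa(k-1)$ be an integer. Then every point of $n\Omega$ lies in $C(a)$ for some $a\in\Z_+^k$ with $a([k])=n$.
\end{proposition}

\begin{proof}
We use induction on $k$. If $k=1$, then $C_1=\Omega$ and the statement holds for all $n\geq0$. Let $k\geq2$ and $\omega\in\Omega$. If $\omega\in C_i$, take $a=n\ee_i$. Otherwise, Lemma~\ref{lem:dichotomy} gives weights $w\geq0$ with $w[[k]]=n$ and
\[
n\omega=\sum w_{ii'}t_{ii'},\qquad t_{ii'}\in C_i\cap C_{i'}\,,
\]
the sum being over the pairs of positive weight.

Choose $H\subseteq[k]$ with $|H|\geq2$ maximizing $\rho=w[H]/(|H|-1)$. We have $\rho\geq n/(k-1)\geq\kappa$. Let $w'=\kappa w/\rho$ on the pairs inside $H$, and $w'=0$ elsewhere. Then $w'\leq w$. Moreover, $w'[K]\leq\kappa(|K|-1)$ for every nonempty $K\subseteq H$, with equality for $K=H$. It follows that $H$ is $\kappa$-strong for $w'$.

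The point $z=\sum(w_{ii'}-w'_{ii'})t_{ii'}$ lies in $n'\Omega$, where $n'=n-\kappa(|H|-1)\geq\kappa(k-|H|)$. Replace the sets $C_i$ with $i\in H$ by the convex hull $C_H$ of their union. This leaves $k-|H|+1$ closed convex sets covering $\Omega^{(1)}$. By induction,
\[
z\in a_HC_H+\sum_{i\notin H}a_iC_i
\]
for nonnegative integers $a_H$ and $(a_i)_{i\notin H}$ with sum $n'$. Each point of $a_HC_H$ lies in $C(\mu)$ for some $\mu\in\R_+^H$ with $\mu(H)=a_H$. For a suitable such $\mu$, we have thus
\[
n\omega\in C(\mu)+\sum w'_{ii'}(C_i\cap C_{i'})+\sum_{i\notin H}a_iC_i\,.
\]
Since $\mu(H)+w'[H]=a_H+n-n'$ is an integer, Lemma~\ref{lem:round} provides the remaining coordinates $(a_i)_{i\in H}$.
\end{proof}

\subsubsection{When a higher skeleton is covered}

The strong sets now have to be found inside a single group. Lemma~\ref{lem:top} does this in place of the induction.

\begin{proposition}\label{prop:groups}
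Suppose that the $C_i$ cover $\Omega^{(3g)}$ and that $[k]$ is partitioned into $g$ groups of size at most $s$. Let $n>2\kappa(s-1)$ be a prime. Then every point of $n\Omega$ lies in $C(a)$ for some $a\in\Z_+^k$ with $a([k])=n$ whose support is contained in one group.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$, and let $C_i^\varepsilon$ be the closed $\varepsilon$-neighborhood of $C_i$. It is enough to prove the statement with $C^\varepsilon(a)$ in place of $C(a)$. Indeed, there are finitely many vectors $a$, so one of them works for arbitrarily small $\varepsilon$, and $C(a)$ is closed.

\emph{Step 1: partitions attached to a tuple.} Write $x_+=\max(x,0)$. Set $\varphi_i(\omega)=(\varepsilon-\dist(\omega,C_i))_+$ and, for a group $G$, set $\psi_G=\sum_{i\in G}\varphi_i$. Let $U_G$ be the open set of $p\in\Omega^n$ with $\psi_G(p_l)>0$ for all $l\in[n]$. For $p\in U_G$, define probability distributions $\phi_1,\dots,\phi_n$ on $G$ and a set function $m$ by
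\[
\phi_l(i)=\frac{\varphi_i(p_l)}{\psi_G(p_l)},\qquad m(H)=\sum_{l=1}^n\bigl(2\phi_l(H)-1\bigr)_+\,.
\]
Each term of $m$ is a convex function of a nonnegative measure, so $m$ is supermodular. Also $m(\varnothing)=0$ and $m(G)=n$. Let $\pi_\theta$ be the partitions given by Lemma~\ref{lem:partition}. These objects all depend on $(G,p)$.

We say that $H\subseteq G$ \emph{owns} the index $l$ if $\phi_l(H)>1/2$. Disjoint sets cannot own the same index. We say that $\theta$ is \emph{regular} if none of the inequalities~\eqref{eq:strong} with $H\subseteq G$ and $|\calP|\geq2$ is an equality. All but finitely many $\theta$ are regular. Under a small change of $p$, a regular $\theta$ stays regular and $\pi_\theta$ does not change. By dominated convergence, the functions
\[
I_l^G(p)=\int_{2\kappa}^{2\kappa+1}\sum_{H\in\pi_\theta}\bigl(2\phi_l(H)-1\bigr)_+\,\mathrm d\theta\ \in[0,1]
\]
are therefore continuous on $U_G$.

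\emph{Step 2: the maps and the cover.} For each group $G$, consider the two maps
\[
p\longmapsto\bigl(\psi_G(p_l)\bigr)_{l\in[n]}\qquad\text{and}\qquad p\longmapsto\psi_G(p_1)\cdots\psi_G(p_n)\,\bigl(I_l^G(p)\bigr)_{l\in[n]}\,,
\]
the second being extended by zero outside $U_G$. These $t=2g$ maps are continuous and equivariant on $\Omega^n$. With $j=3g$, they define a set $X$ as in Lemma~\ref{lem:top}.

A \emph{label} $\alpha$ consists of a group $G$, a partition $\pi$ of $G$, and nonnegative integers $(n_H)_{H\in\pi}$ with sum $n$. Let $O_\alpha$ be the set of $p\in U_G$ such that $\pi=\pi_\theta$ for some regular $\theta>2\kappa$ and each $H\in\pi$ owns exactly $n_H$ indices. This set is invariant. It is open, because on it every index has an owner in $\pi$ and ownership is a strict inequality. For given $G$ and $p$, the $\pi_\theta$ form a chain, so there are at most $|G|$ of them, and the $n_H$ are determined by $p$ and $\pi$. Hence no point lies in more than $k$ sets $O_\alpha$.

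We check that the $O_\alpha$ cover $X$. Let $p\in X$. The point $p_1$ lies in some $C_i$; let $G$ be the group of $i$. The numbers $\psi_G(p_l)$ are equal, so $p\in U_G$, and then the numbers $I_l^G(p)$ are equal too. Their sum is the integral of the nonnegative function $\theta\mapsto\sum_{H\in\pi_\theta}m(H)$. By Lemma~\ref{lem:partition}, this function is at least $n-\theta(s-1)$, which is positive near $2\kappa$. Thus every $I_l^G(p)$ is positive, and every $l$ is owned by a part of $\pi_{\theta_l}$ for some $\theta_l>2\kappa$. Take a regular $\theta$ with $2\kappa<\theta<\min_l\theta_l$. Every index is owned by a part of the coarser partition $\pi_\theta$, so $p$ lies in some $O_\alpha$.

Since $k\leq gs\leq gn$, we have $k+2g(n-1)\leq3gn$, and Lemma~\ref{lem:top} applies with $r=k$.

\emph{Step 3: rounding.} Fix a label $\alpha=(G,\pi,(n_H))$. For $H\in\pi$, let $Y_H$ be the union of the sets
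\[
C^\varepsilon(\mu)+\sum_{\{i,i'\}\subseteq H}w_{ii'}(C_i^\varepsilon\cap C_{i'}^\varepsilon)
\]
over all $\mu\in\R_+^H$ and $w\geq0$ such that $\mu(H)+w[H]=n_H$ and $H$ is $\kappa$-strong for $w$. These conditions are linear in $(\mu,w)$, so $Y_H$ is convex.

Let $p\in O_\alpha$. We claim that the sum of the $p_l$ over the indices owned by $H$ lies in $Y_H$. For such an index, let $u_l=\phi_l(H)$, and let $\bar\phi_l$ be the probability distribution $\phi_l/u_l$ on $H$. Summing over these indices only, set
\[
\mu_i=\sum_l\bar\phi_l(i)^2,\qquad w_{ii'}=\sum_l2\bar\phi_l(i)\bar\phi_l(i')\,.
\]
Each index contributes a total of $1$, and $p_l\in C_i^\varepsilon$ whenever $\bar\phi_l(i)>0$. It only remains to check that $H$ is $\kappa$-strong for $w$. Let $\calP$ be a partition of $H$, and let $v_l=\max_{K\in\calP}\phi_l(K)$. An index $l$ owned by $H$ contributes to $w[H]-\sum_{K\in\calP}w[K]$ the amount
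\[
1-\sum_{K\in\calP}\bar\phi_l(K)^2\geq1-\frac{v_l}{u_l}\geq u_l-v_l\,.
\]
Its contribution to $m(H)-\sum_{K\in\calP}m(K)$ is $(2u_l-1)-(2v_l-1)_+\leq2(u_l-v_l)$. The other indices contribute to neither quantity. Since $H$ is $2\kappa$-strong for $m$, it is $\kappa$-strong for $w$, which proves the claim.

The convex set $\sum_{H\in\pi}Y_H$ thus contains $p_1+\dots+p_n$ for every $p\in O_\alpha$. By Lemma~\ref{lem:round}, applied to each part, it is contained in the union of the sets $C^\varepsilon(a)$ with $a\in\Z_+^G$ and $a(G)=n$. This union is closed, so Lemma~\ref{lem:top} finishes the proof.
\end{proof}

\subsection{Back to finite adaptability}\label{sec:back}

Given $\x,\y_1,\dots,\y_k$, let $C_i$ be the set of scenarios of $\Omega$ served by $\y_i$. It is closed and convex. Suppose that $n\omega\in C(a)$ with $a\in\Z_+^k$ and $a([k])=n\geq1$. Then $\omega=\sum_i\frac{a_i}n\omega_i$ with $\omega_i\in C_i$ whenever $a_i>0$. Averaging the inequalities $A(\omega_i)\x+B\y_i\leq\bb(\omega_i)$ shows that the $n$-mixture $\sum_i\frac{a_i}n\y_i$ serves $\omega$, with the same $\x$. The cost of a mixture is at most $\max_i\boldsymbol d^\top\y_i$, so passing to mixtures does not increase the objective. Finally, $s$ plans have at most $\binom{n+s-1}{s-1}$ distinct $n$-mixtures.

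\begin{proof}[Proof of Theorem~\ref{thm:edges}]
Proposition~\ref{prop:edges} with $\kappa=1$ and $n=k-1$ shows that the $(k-1)$-mixtures serve $\Omega$. There are at most $\binom{2k-2}{k-1}$ of them, which is $6$ for $k=3$. The remaining assertions follow from items (2) and (3) of Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
Apply Proposition~\ref{prop:groups} with $\kappa=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is item (1) of Proposition~\ref{prop:lower}. For the upper bound, we take $\kappa=3$. If $j\leq2$, Proposition~\ref{prop:edges} gives
\[
N(k,j)\leq\binom{4(k-1)}{k-1}\leq16^k\leq\exp\Bigl(\frac{24k}{j+1}\Bigr)\,.
\]
If $j\geq3$, set $g=\lfloor j/3\rfloor$ and $s=\lceil k/g\rceil$. Then $g\geq(j+1)/6$ and $1\leq s-1\leq6k/(j+1)$. By Bertrand's postulate, there is a prime $n$ with $6(s-1)<n\leq12(s-1)$. Partition the plans into $g$ groups of size at most $s$. Proposition~\ref{prop:groups} gives
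\[
N(k,j)\leq g\binom{13(s-1)}{s-1}\leq g\,(13e)^{s-1}\leq g\,e^{4(s-1)}\leq(j+1)\exp\Bigl(\frac{24k}{j+1}\Bigr)\,.\qedhere
\]
\end{proof}

\end{document}
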